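# Exact Rejection of Lipschitz Boundary Disturbances in Unknown Reaction–Diffusion Processes from Noise-Free Interior Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear one-dimensional reaction–diffusion process is considered whose spatially varying coefficients and Robin parameters are unknown, and which may have any number of unstable modes. Both boundaries are actuated and carry matched disturbances that are bounded and Lipschitz, with unknown constants. The temperature is measured without noise at two or more interior points. One adaptive controller, independent of the plant and of the sensor positions, is shown to drive the state to zero and the control to the negative of the disturbance at a prescribed polynomial rate. The only further condition is that no non-decaying mode of the PDE vanishes at all sensors. If it fails, no causal controller achieves convergence, even with full knowledge of the plant. In particular, two sufficiently close sensors, or three in general position, suffice for every plant. The design rests on a sliding variable of infinite differential order whose parameters are identified in closed loop. Its gains grow without bound, and no overshoot bound is claimed. Under measurement noise, every controller is shown to have at best logarithmic accuracy.

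## 1 Introduction

Thermal and chemical processes are often actuated through their boundaries, where disturbances also enter, and their material properties are seldom known accurately. Sliding-mode control suits this setting because it removes matched disturbances without a model of them [1], [2].

Mayr, Pisano, Koch and Reichhartinger [3] treat a reaction–diffusion process with unknown diffusivity $\theta(x)$, reaction coefficient $\lambda(x)$ and Robin parameters. Their adaptive relay uses the two boundary temperatures. For bounded Lipschitz disturbances with unknown bounds, its monodirectional version gives convergence in $L_2$ provided that
$$\sup\lambda<\tfrac{\pi^2}{4}\min\theta .$$
If the reaction is destabilizing, the tuning also requires known bounds on the coefficients. This raises the question of which unknown processes can be regulated exactly from finitely many temperatures.

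Other designs assume more knowledge or fewer disturbances. The sliding variable of [4] is a model-dependent functional of the distributed state. Active disturbance rejection [5], [6] inverts a known linear model using a measurement at the disturbed boundary. Interior sensing is treated in [7] for a known plant, and the regulator of [8] requires disturbances generated by a finite-dimensional exosystem. The adaptive designs [9], [10] and the universal stabilizers [11], [12] admit unknown unstable plants, but do not reject general persistent disturbances exactly.

The laboratory rig of [3] suggests another route. It is observed by a thermal camera, so the measurement points may be moved into the interior at no cost. Doing so shortens the interval on which the zero dynamics live. However, the transfer function from an actuator to a sensor then decays like $e^{-d\sqrt s}$, with an unknown depth $d$. The relative degree is infinite, and neither passivity arguments nor sliding modes of finite order apply.

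### 1.1 Contribution and paper structure

Theorem 1 answers the above question for noise-free interior sensors and bounded Lipschitz disturbances: a single controller succeeds whenever any controller does. The key fact is that the two sensor depths are the only high-frequency information needed, and that vanishing probes identify them despite the disturbances.

Several ingredients have well-known origins. The solvability condition is a version of strong detectability [13]. Gevrey series in the time derivatives of a temperature come from flatness-based planning [14], and their smoothing is related to mollification in inverse heat conduction [15]. Measuring a diffusive length by the attenuation of a thermal wave goes back to Ångström [16]. High-gain control of minimum-phase plants follows [17], and the search through a dense family follows [11], [12].

Section 2 formulates the problem. Section 3 presents the controller and the main result. Section 4 treats measurement noise and constant gains, and Section 5 concludes.

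### 1.2 Notation

The projection onto $[-M,M]$ is $\operatorname{sat}_M$. Positive constants $C,c$ may change from line to line. A transfer function $P$ with kernel $\check P$ acts on signals on $[0,\infty)$ by $Pg=\check P*g$. Identities between such signals are verified by truncating the input at a finite time and taking Laplace transforms. "Large $s$" means $|s|\to\infty$ with $|\arg s|\le3\pi/4$, and $[1]$ stands for $1+O(|s|^{-1/2})$.

Let $\Sigma(\kappa,\vartheta)=\{\kappa+re^{\mathrm i\phi}:r\ge0,\ |\phi|\le\vartheta\}$. Suppose that $P$ is holomorphic and $O((1+|s|)^{-1/2})$ on such a sector. It is called *regular* if the sector is $\Sigma(\kappa,2\pi/3)$ with $\kappa>0$. It is called *stable* if the sector is $\Sigma(-\nu,\vartheta)$ with $\nu>0$ and $\vartheta>\pi/2$. Laplace inversion along the boundary of the sector shows that a regular $P$ has a holomorphic kernel with
$$|\check P(t)|\le C|t|^{-1/2}e^{\kappa|t|},\qquad|\arg t|\le\pi/8, \tag{1}$$
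and that a stable $P$ satisfies, for $t>0$,
$$|\check P(t)|\le Ct^{-1/2}e^{-\nu t},\qquad|\check P'(t)|\le C(t^{-1/2}+t^{-3/2})e^{-\nu t}. \tag{2}$$

## 2 Problem formulation

Consider, for $x\in(0,1)$ and $z(\cdot,0)=z_0\in L_2(0,1)$, the process
$$\begin{aligned}
z_t&=(\theta(x)z_x)_x+\lambda(x)z,\\
B_0z&:=-b_0z_x(0,t)+a_0z(0,t)=u_0(t)+\psi_0(t),\\
B_1z&:=b_1z_x(1,t)+a_1z(1,t)=u_1(t)+\psi_1(t).
\end{aligned}\tag{3}$$
The measurements are $y_j(t)=z(\xi_j,t)$, $j=0,\dots,m-1$, with $m\ge2$. The outermost sensors satisfy $0<\xi_0<\xi_1<1$, and any others lie between them.

**Assumption 1.** $\theta\in C^1[0,1]$ is positive, $\lambda\in L_\infty(0,1)$, $a_i\in\mathbb R$ and $b_i>0$.

**Assumption 2.** $\psi_0$ and $\psi_1$ are bounded and Lipschitz on $[0,\infty)$.

The controller knows neither these data, nor bounds on them, nor the positions $\xi_j$. The goal is to steer $z$ to zero. Solvability will depend on the following property.

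**Condition (D).** If $\mu\ge0$, $(\theta\varphi')'+\lambda\varphi=\mu\varphi$ on $(0,1)$, and $\varphi(\xi_j)=0$ for all $j$, then $\varphi\equiv0$.

No boundary conditions are imposed on $\varphi$, because the disturbances can supply its boundary data.

## 3 Controller synthesis

With $x_0=0$ and $x_1=1$, define the diffusive distances
$$\zeta_i(x)=\Big|\int_{x_i}^x\theta^{-1/2}\Big|,\qquad d_i=\zeta_i(\xi_i),\qquad\ell=\zeta_0(\xi_1)-\zeta_0(\xi_0),$$
and the entire function
$$S_d(s)=\frac{\sinh(d\sqrt s)}{\sqrt s}=\sum_{l\ge0}\frac{d^{2l+1}}{(2l+1)!}s^l .$$
Its zeros are real and negative, so it can replace the Hurwitz polynomial of a classical sliding surface. As motivation, for $z_t=z_{xx}$ the expression $S_d(\partial_t)z(d,t)$ formally equals $\frac12\int_0^{2d}z\,dx$, which has relative degree one.

**Filters.** Let $\chi$ be the function $\exp(-t^{-2}(1-t)^{-2})$ on $(0,1)$, extended by zero and normalized to unit integral. It is of Gevrey order $3/2$, that is, $|\chi^{(l)}|\le C^{l+1}(l!)^{3/2}$. Repeated integration by parts bounds its Laplace transform by
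$$|\hat\chi(s)|\le C\exp\big(\max\{0,-\operatorname{Re}s\}-c|s|^{2/3}\big). \tag{4}$$
The uniformly convergent series
$$\phi_{d,h}(t)=\sum_{l\ge0}\frac{d^{2l+1}}{(2l+1)!}\,h^{-l-1}\chi^{(l)}(t/h)$$
is supported in $[0,h]$ and has the transform $S_d(s)\hat\chi(hs)$.

Let $\mathcal F$ be the countable set of rows $F=(F_0,\dots,F_{m-1})$ of polynomials in $1/(s+1)$ with rational coefficients and no constant term. Fix a list of *candidates* in which every element of $\mathcal F$ occurs infinitely often.

**Feedback.** Choose an integer $p\ge1$ and put
$$k(t)=(1+t)^{3p},\qquad K(t)=2^{k(t)^{10}},\qquad M(t)=e^{t^2}. \tag{5}$$
Set $u=0$ on $[0,2)$. In each stage $[n,n+1)$, $n\ge2$, one boundary is *leading* and uses the gain $k_i=K$. The other is *trailing* and uses $k_i=k$. Boundary $i$ divides the stage into sampling intervals of length $h_i=k_i(n+1)^{-3}$.

With depth estimates $\hat d_i$ and a candidate $F$, all constant during the stage, let
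$$\hat\sigma_i(t)=(\phi_{\hat d_i,h_i}*y_i)(t)+
\begin{cases}0,&i\text{ leading},\\ \int_1^t\check F(t-\tau)y(\tau)\,d\tau,&i\text{ trailing}.\end{cases}$$
The control is the sampled boundary-layer relay
$$u_i(t)=-\operatorname{sat}_{M(t')}\big(k_i(t')\hat\sigma_i(t')\big)+\eta_i(t), \tag{6}$$
where $t'\le t$ is the latest sampling instant of boundary $i$. The signal $\eta_i$ vanishes except during probes.

**Adaptation of the depths.** A *probe* on an interval $I$ with length $h$ and centre $t_c$ is the signal $h\cos(\omega(t-t_c))$, where $\omega=h^{-6}$. For a signal $g$, let
$$\Lambda g=\sqrt{\omega/\pi}\int_{-h/8}^{h/8}g(t_c+\tau)e^{-\mathrm i\omega\tau-\omega\tau^2}d\tau .$$
The *reading* of $g$ is $\sqrt{2/\omega}\,\log(1/|\Lambda g|)$, projected onto $[0,n]$. It equals $n$ if $\Lambda g=0$. Each stage contains two disjoint tests.

- On the first sampling interval of the trailing boundary $i$, that boundary is probed. The reading of $y_i$ is denoted by $d^\circ$.
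- On the last sampling interval of the leading boundary, both boundaries are probed. The readings of $y_0,y_1$ are denoted by $d_0^*,d_1^*$.

In the next stage, boundary $0$ leads if $d_0^*\le d_1^*+1/n$, and boundary $1$ leads otherwise. The new leading boundary $i$ takes $\hat d_i=d_i^*$, and the other takes $d^\circ$. Initially, boundary $0$ leads and $\hat d_0=\hat d_1=1$.

**Adaptation of the candidate.** The first candidate is installed at time $2$. A candidate installed at time $N$ is replaced by the next one at the end of the first stage with
$$n\ge N^3\quad\text{and}\quad\sup_{[n,n+1)}|y|>k(n)^{-1/3}. \tag{7}$$

The controller thus depends only on $m$ and $p$.

### 3.1 Well posedness of the closed-loop system

For locally bounded inputs, (3) has a unique weak solution, which is continuous on $[0,1]\times(0,\infty)$. Each stage contains finitely many sampling instants, and between them (6) is determined by earlier measurements. Hence the closed loop has a unique global solution.

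More generally, a causal map from measurements to locally bounded controls is called an *admissible controller* if the closed loop has exactly one solution on every interval $[0,\tau]$, for every $z_0$ and every $\psi$ satisfying Assumption 2.

### 3.2 Auxiliary results

Consider the equation
$$(\theta\varphi')'+\lambda\varphi=s\varphi. \tag{8}$$
Let $G_j(x,s)$ be its solution with $B_jG_j=1$ and $B_{1-j}G_j=0$. This is the transfer function from input $j$ to $z(x,\cdot)$. Write $G_{lj}=G_j(\xi_l,\cdot)$. Let $\varphi(x,s)$ be the solution with $\varphi(\xi_0)=0$ and $\varphi'(\xi_0)=1$, which is entire in $s$.

**Lemma 1.** *For large $s$,*
$$|G_j(x,s)|\le C|s|^{-1/2}e^{-\zeta_j(x)\operatorname{Re}\sqrt s}\quad\text{uniformly in }x.$$
*For each $x\ne x_{1-j}$ there is $c_j(x)>0$ with*
$$G_j(x,s)=2c_j(x)s^{-1/2}e^{-\zeta_j(x)\sqrt s}[1].$$
*Moreover, $\varphi(x,s)/\varphi(\xi_1,s)=O(1)$ for $x\in[\xi_0,\xi_1]$.*

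**Proof.** Let $\rho=\sqrt s$, so that $\operatorname{Re}\rho\ge|\rho|/3$. For a solution of (8), the functions $X_\pm=\theta^{1/4}(\varphi\pm\sqrt\theta\,\varphi'/\rho)$ satisfy
$$\frac{dX_\pm}{d\zeta_0}=\pm\rho X_\pm+\frac{\theta'}{4\sqrt\theta}X_\mp\mp\frac{\lambda}{2\rho}(X_++X_-).$$
Take $X_+(0)=2$ and $X_-(0)=0$, and put $\tilde X_\pm=e^{-\rho\zeta_0}X_\pm$. In the supremum norm, variation of constants gives $\|\tilde X_-\|\le C\|\tilde X\|/|\rho|$, and then $\|\tilde X_+-2\|\le C\|\tilde X\|/|\rho|$. Thus $\tilde X=(2,0)+O(1/|\rho|)$.

Normalization and reflection yield solutions $\varphi_0,\varphi_1$ with, uniformly in $x$,
$$\varphi_j=\theta^{-1/4}e^{-\rho\zeta_j}[1],\qquad\varphi_j'=(-1)^{j+1}\rho\,\theta^{-3/4}e^{-\rho\zeta_j}[1].$$
Let $D=\zeta_0(1)$. Then $B_j\varphi_j=b_j\theta(x_j)^{-3/4}\rho[1]$ and $B_{1-j}\varphi_j=O(|\rho|e^{-D\operatorname{Re}\rho})$. Hence
$$G_j=\frac{\theta(x_j)^{3/4}}{b_j\rho}\Big([1]\varphi_j+O(e^{-D\operatorname{Re}\rho})\varphi_{1-j}\Big),$$
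which proves the first two claims. The third follows because $\varphi$ is a multiple of $\varphi_1-\varphi_0\,\varphi_1(\xi_0)/\varphi_0(\xi_0)$. $\square$

Put $c_j=c_j(\xi_j)$ and $\Gamma=\operatorname{diag}(c_0,c_1)$. Condition (D) enters the sufficiency proof only through the next lemma.

**Lemma 2.** *Under (D), there are $F^*\in\mathcal F$, $\nu\in(0,\frac12]$ and $\vartheta\in(\frac\pi2,\frac{2\pi}3]$ such that $S_{d_0}$, $S_{d_1}$ and*
$$\Delta=S_{d_1}\varphi(\xi_1,\cdot)+\sum_jF_j^*\varphi(\xi_j,\cdot)$$
*have no zeros in $\Sigma_-:=\Sigma(-\nu,\vartheta)$.*

**Proof.** The zeros of $\varphi(\xi_1,\cdot)$ are the Dirichlet eigenvalues of (8) on $(\xi_0,\xi_1)$. They are real and simple, and only finitely many, denoted by $\mu_l$, are nonnegative. Put
$$\beta(s)=\prod_l\frac{s-\mu_l}{s+1},\qquad P_j=\frac{\beta\,\varphi(\xi_j,\cdot)}{S_{d_1}\varphi(\xi_1,\cdot)}.$$
The $P_j$ are holomorphic on $\operatorname{Re}s\ge0$ and tend to zero for large $s$, by Lemma 1. Furthermore,
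$$\Delta=\frac{S_{d_1}\varphi(\xi_1,\cdot)}{\beta}\Big(\beta+\sum_jF^*_jP_j\Big), \tag{9}$$
and the first factor vanishes only on the open negative real axis.

By (D), at each $\mu_l$ some $P_j$ is nonzero. Interpolation therefore gives real polynomials $F_j$ in $1/(s+1)$, without constant term, such that $\sum F_jP_j=1$ at every $\mu_l$. Then
$$X=\Big(1-\beta-\sum_jF_jP_j\Big)\Big/\beta$$
is holomorphic on $\operatorname{Re}s\ge0$ and vanishes at infinity.

Add $\hat\chi(\epsilon s)S_{d_1}X$ to $F_1$. Since $P_1=\beta/S_{d_1}$, the residual $1-\beta-\sum F_jP_j$ becomes $(1-\hat\chi(\epsilon s))\beta X$. For small $\epsilon$, its modulus is below $1/2$ on $\operatorname{Re}s\ge0$.

By (4), the new $F_1$ still vanishes at infinity. The map $s\mapsto1/(s+1)$ takes the half-plane to a disc, and polynomials are dense in the disc algebra. So the $F_j$ can be approximated uniformly by some $F^*\in\mathcal F$ whose residual has modulus below $1$. By (9), $\Delta\ne0$ on $\operatorname{Re}s\ge0$.

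The last factor in (9) tends to $1$ for large $s$. Hence the three functions have finitely many zeros in $\Sigma(-\frac12,\frac{2\pi}3)$, all with negative real part. Taking $\nu$ and $\vartheta-\pi/2$ small excludes them. $\square$

From now on, $F^*$ and $\Sigma_-$ are fixed, and "stable" refers to this sector. Put $\alpha=\nu/2$ and
$$\langle g\rangle(t)=\sup_{0\le\tau\le t}e^{-\alpha(t-\tau)}|g(\tau)| .$$
Then $\langle g\rangle(t-\tau)\le e^{\alpha\tau}\langle g\rangle(t)$, and $|Pg|\le C\langle g\rangle$ for stable $P$.

Let $R=G_{10}/G_{00}$, which is $O(e^{-\ell\operatorname{Re}\sqrt s})$ for large $s$. Its poles are eigenvalues of a Dirichlet–Robin problem on $(\xi_0,1)$, so they are real and bounded above. Let $\Pi=O(1/|s|)$ be the sum of the principal parts of $S_{d_1}R$ at its poles in $[-1,\infty)$. Then $J=S_{d_1}R-\Pi$ is holomorphic on $\Sigma_-$.

**Lemma 3 (normal form).** *Let (D) hold and $d_0\le d_1$. Let $z$ solve (3) with zero initial state and a locally bounded input $w$ in place of $u+\psi$. Then*
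$$\sigma_0=S_{d_0}y_0,\qquad\sigma_1=S_{d_1}y_1-Jy_0+F^*y, \tag{10}$$
*understood through their transfer functions from $w$, are locally Lipschitz and vanish at $t=0$. With $v=\dot\sigma+\sigma$,*
$$v=Hw,\qquad\dot\sigma=\Gamma w+Tv,\qquad z(x,\cdot)=Z(x,\cdot)v, \tag{11}$$
*where $H-\Gamma$ is regular, $T$ is stable, and $Z(x,\cdot)$ is stable uniformly in $x$.*

**Proof.** By (10), the entries of $H$ are
$$H_{0j}=(s+1)S_{d_0}G_{0j},$$
$$H_{1j}=(s+1)\Big[S_{d_1}(G_{1j}-RG_{0j})+\Pi G_{0j}+\sum_lF_l^*G_{lj}\Big].$$
Lemma 1 gives $H_{00}=c_0[1]$ and $H_{01}=O(e^{(d_0-d_1-\ell)\operatorname{Re}\sqrt s})$. Also $G_{10}-RG_{00}=0$, while
$$\tilde G:=G_{11}-RG_{01}=2c_1s^{-1/2}e^{-d_1\sqrt s}[1]. \tag{12}$$
The terms containing $\Pi$ and $F^*$ contribute $O(|s|^{-1/2})$. Hence $H=\Gamma+O(|s|^{-1/2})$ for large $s$. This makes $v=Hw$ locally bounded, and $\sigma=(s+1)^{-1}v$ has the stated regularity.

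For fixed $s$, (10) maps solutions of (8) linearly to $\mathbb C^2$. In terms of the Cauchy data at $\xi_0$, this map is triangular with diagonal entries $S_{d_0}$ and $\Delta$. By Lemma 2, its inverse is holomorphic on $\Sigma_-$. Therefore so are $H^{-1}$ and $Z=(G_0,G_1)H^{-1}$. The asymptotics of $H$ and Lemma 1 show that $Z$ and
$$T=\frac{s}{s+1}I-\Gamma H^{-1}$$
are stable. $\square$

**Lemma 4 (filter estimates).** *Let $d\in\{d_0,d_1\}$, $|\hat d-d|\le h\le\frac12$ and $E(s)=\hat\chi(hs)S_{\hat d}(s)/S_d(s)$. Let $g$ be locally Lipschitz with $g(0)=0$. The following hold with constants independent of $h$, $\hat d$ and $g$.*

*(a) $|Eg-g|\le Ch^{1/2}\langle\dot g+g\rangle$.*

*(b) If $L$ is holomorphic on $\Sigma_-$ and $|L|\le Ce^{C|s|^{1/2}}$ there, then the kernel of $EL$ is bounded by $e^{Ch^{-2}}$ on $[0,1]$ and by $Ce^{-\nu t}$ for $t\ge1$.*

*(c) Let $P$ be stable, and let $k$ be as in (5) or any constant $\ge1$. Suppose that $|\dot g+g|\le W$ and $|g|\le W/k$, where $W(t-\tau)\le e^{\alpha\tau}W(t)$. Then $|P(\dot g+g)|\le Ck^{-1/2}W$.*

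**Proof.** On $\Sigma_-$ one has $|S_d|\ge c(1+|s|)^{-1/2}e^{d|\operatorname{Re}\sqrt s|}$. Since $\partial_dS_d=\cosh(d\sqrt s)$,
$$|S_{\hat d}/S_d-1|\le Ch(1+|s|)^{1/2}e^{h|s|^{1/2}}.$$

(a) Combining this with (4) and $h|s|^{1/2}\le|hs|^{1/2}$ gives $|E-1|\le C\min\{1,h|s+1|\}$ on $\operatorname{Re}s\ge-\nu$. So $(E-1)/(s+1)$ has norm at most $Ch^{1/2}$ in the Hardy space $H^2$ of that half-plane. By the Paley–Wiener theorem, its kernel multiplied by $e^{\nu t}$ has $L_2$-norm at most $Ch^{1/2}$. The Cauchy–Schwarz inequality gives the claim.

(b) Invert along $\operatorname{Re}s=-\nu$ and use $C|s|^{1/2}-\frac c2|hs|^{2/3}\le C'h^{-2}$ to obtain the first bound. For $t\ge1$, move the contour to $\partial\Sigma_-$, as (4) permits. There the integrand is at most $C\exp((t-h)\operatorname{Re}s+C|s|^{1/2})$ with $t-h\ge\frac12$. This gives the second bound.

(c) Split the convolution at the lag $\tau_0=1/k(t)$. By (2), smaller lags contribute at most $C\tau_0^{1/2}W(t)$. If $t>\tau_0$, integration by parts turns the rest into
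$$\check P(\tau_0)g(t-\tau_0)+\int_{\tau_0}^t(\check P'+\check P)(\tau)g(t-\tau)\,d\tau .$$
By (2) and $k(t)/k(t-\tau)\le(1+\tau)^{3p}$, its modulus is at most $C\tau_0^{-1/2}W(t)/k(t)$. $\square$

The last lemma concerns either test interval $I$ of stage $n$, as $n\to\infty$. Note that its length satisfies $h\le(n+2)^{-9}$. A quantity is called *negligible* if it is $O(e^{-A\sqrt\omega})$ for every $A>0$.

**Lemma 5 (probe response).** *Let $P$ be regular and $|g|\le CM$ on $[0,\infty)$.*

*(a) If $\sup_I|g|$ is negligible, then so is $\Lambda(Pg)$.*

*(b) Let $|P|\le C|s|^{-1/2}e^{-d\operatorname{Re}\sqrt s}$ on its sector, with $d\ge0$. Suppose that, on $I$, $g$ is the probe plus a function whose Lipschitz constant is bounded independently of $n$. Then*
$$\Lambda(Pg)=\tfrac h2P(\mathrm i\omega)+O\big(h\omega^{-1}e^{-d\sqrt{\omega/2}}\big).$$

**Proof.** Use the time $\tau=t-t_c$. On the lower half of the circle $|\tau|=h/8$,
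$$\operatorname{Re}(-\mathrm i\tau-\tau^2)=-|\operatorname{Im}\tau|+2|\operatorname{Im}\tau|^2-h^2/64\le-h^2/64 .$$
Moreover, $\omega h^2=\sqrt\omega/h$. Deforming the path in $\Lambda$ therefore shows that a function which is holomorphic and bounded by $e^{C/h}$ on the disc $|\tau|\le h/8$ has negligible $\Lambda$. By (1), the response to the part of $g$ preceding $I$ is such a function. The response to the part on $I$ is at most $C\sup_I|g|$. This proves (a).

For (b), split $g$ on $I$ into a constant of size $O(M(n+1))$, the probe, and a Lipschitz function $g_1$ vanishing at the left end. The response to the constant is again holomorphic and bounded by $e^{C/h}$ on the disc.

For large $\omega$, the points $\pm\mathrm i\omega$ lie in the sector $\Sigma$ of $P$, at distance at least $1$ from its boundary. By the residue theorem, the response to $e^{\pm\mathrm i\omega\tau}$ switched on at $\tau=-h/2$ is
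$$P(\pm\mathrm i\omega)e^{\pm\mathrm i\omega\tau}+\frac{e^{\mp\mathrm i\omega h/2}}{2\pi\mathrm i}\int_{\partial\Sigma}\frac{P(s)e^{s(\tau+h/2)}}{s\mp\mathrm i\omega}\,ds .$$
The integral is holomorphic and $O(h^{-1/2})$ on the disc. Both $\Lambda e^{\mathrm i\omega\tau}-1$ and $\Lambda e^{-\mathrm i\omega\tau}$ are negligible. So the probe contributes $\frac h2P(\mathrm i\omega)$, up to a negligible error.

Finally, extend $g_1$ by zero outside $I$. Its total variation is $O(h)$, so its transform satisfies $|\hat g_1(s)|\le Ch/|s|$ on the line $s=\kappa+\mathrm i\omega'$. In particular $Pg_1=O(e^{\kappa\tau})$, and extending the integral in $\Lambda$ to $\mathbb R$ causes a negligible error. The extended integral equals
$$\frac1{2\pi}\int_{\mathbb R}P(s)\hat g_1(s)\,e^{(s-\mathrm i\omega)^2/(4\omega)}\,d\omega' .$$
The range $|\omega'-\omega|>\omega/2$ contributes $O(e^{-\omega/16})$. On the remaining range, $\operatorname{Re}\sqrt s\ge\sqrt{\omega/2}-|\omega'-\omega|/\sqrt\omega$. Its contribution is therefore at most
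$$Ch\omega^{-3/2}e^{-d\sqrt{\omega/2}}\int_{\mathbb R}e^{d|r|/\sqrt\omega-r^2/(4\omega)}dr\le Ch\omega^{-1}e^{-d\sqrt{\omega/2}}.\qquad\square$$

### 3.3 Main result

**Theorem 1.** *Consider (3) under Assumption 1, with noise-free measurements at $m\ge2$ interior points.*

*(i) **Sufficiency.** Let (D) hold. For every $z_0\in L_2(0,1)$ and every $\psi$ satisfying Assumption 2, the controller (5)–(7) achieves*
$$\max_{0\le x\le1}|z(x,t)|+|u(t)+\psi(t)|=O(t^{-p})\qquad(t\to\infty).$$
*The control is bounded, $\hat d_i\to d_i$, and the candidate and the leading boundary change only finitely often.*

*(ii) **Necessity.** Let (D) fail. For every admissible controller, which may depend on the plant, and every $\epsilon>0$, there are data with $\|z_0\|_{L_2},\ \sup|\psi|,\ \operatorname{Lip}\psi\le\epsilon$ for which $\|z(\cdot,t)\|_{L_2}$ does not tend to zero.*

**Proof.** In part (i), one closed-loop trajectory is fixed, and constants may depend on it.

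**Reduction and a priori bounds.** Under Assumption 1, [18, Theorem 1.1] provides a smooth input at $x=1$ that steers $z_0$ to zero at time $1$, while the input at $x=0$ is zero. Denote this input pair, extended by zero, by $w^0$.

For $t\ge1$, $z$ coincides with the solution having zero initial state and input $w=u+\psi-w^0$. The controller uses no measurements from before time $1$. Hence $z$ may be replaced by that solution.

By (6), $|w|\le CM$. Since $M(t-\tau)\le M(t)e^{-t\tau}$ for $0\le\tau\le t$, (1) implies
$$Pg=o(M)\quad\text{whenever }P\text{ is regular or stable and }|g|\le CM. \tag{13}$$
For stable $P$, (2) is used in place of (1).

**Choice of the leading boundary.** During the second test, both feedback terms in (6) are constant. So Lemma 5(b) applies to every $G_{ij}w_j$. Let $i$ be an index with $d_i\le d_{1-i}$. The opposite actuator is at distance $d_{1-i}+\ell>d_i$ from sensor $i$, and Lemma 1 gives
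$$|\Lambda y_i|=(c_i+o(1))\,h\omega^{-1/2}e^{-d_i\sqrt{\omega/2}}. \tag{14}$$
Thus $d_i^*=d_i+O(h^3\log(1/h))$, and $|d_i^*-d_i|\le h^2$ for large $n$. For the other sensor, the upper bounds in the same lemmas give
$$d_{1-i}^*\ge\min\{d_{1-i},\,d_i+\ell\}\quad\text{for large }n.$$

Consequently, boundary $0$ eventually always leads if $d_0\le d_1$, and boundary $1$ does if $d_1<d_0$. The rest of the proof is symmetric under reflection, so let $d_0\le d_1$, $k_0=K$ and $k_1=k$.

Since $k(n+1)/k(n)\to1$, the square of either sampling period is eventually smaller than the corresponding period of the next stage. Hence $|\hat d_0-d_0|\le h_0$ in all late stages.

**The leading loop.** Take $\sigma$ and $v$ from Lemma 3, and set $f=Tv$ and $V=\langle v\rangle$. For a fixed $F\in\mathcal F$, define on $[0,\infty)$
$$r=\big(0,(F-F^*)y\big),\qquad\bar\sigma=\sigma+r,\qquad q_i=k_i\bar\sigma_i,\qquad Y=\langle|r|+|\dot r|\rangle .$$
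Constants may now depend on $F$, but not on the time at which $F$ is installed. By (11) and (13),
$$\begin{gathered}
Y\le C\langle y\rangle\le CV\le CM,\qquad|\bar\sigma|+|\dot{\bar\sigma}|+|f|\le CV,\\
|f|+Y=o(M).
\end{gathered}\tag{15}$$
Put $e_i(t)=k_i(t')\hat\sigma_i(t')-q_i(t)$. For large $t$,
$$\dot{\bar\sigma}_i=c_i\big(-\operatorname{sat}_{M(t')}(q_i+e_i)+\eta_i+\psi_i\big)+f_i+\dot r_i. \tag{16}$$

Both gains satisfy $\dot k_i/k_i^2\le C/k$ and $h_i\le k_i^{-3}$. Therefore sampling contributes $|q_i(t')-q_i(t)|\le CV/k$ to $e_i$. Further, $\hat\sigma_0=E\sigma_0$, with $E$ formed from the parameters of the current stage. Lemma 4(a) thus proves, for $i=0$ and all large $t$,
$$|e_i|\le Ck^{-1/2}(1+V). \tag{17}$$

Suppose now that, for either index $i$, (17) holds on an interval starting at a sufficiently large time $t_0$. Then $e_i=o(M)$, and $M(t')/M(t)\to1$. By (15) and (16), wherever $|q_i|\ge M/2$,
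$$\frac d{dt}\Big(|\bar\sigma_i|-\frac M{2k_i}\Big)\le-\frac{c_i}4M .$$
Also $|\bar\sigma_i(t_0)|\le CM(t_0)$, whereas $\int_{t_0}^{t_0+1}M\ge\frac12e^{t_0}M(t_0)$. Hence, on the part of the interval with $t\ge t_0+1$,
$$|q_i|\le M/2\quad\text{and the saturation is inactive}. \tag{18}$$
For $i=0$, none of this depends on the candidate. So $|\sigma_0|\le M/K$ for all large $t$.

**Depth of the trailing sensor.** Sensor $1$ may be closer to actuator $0$ than to actuator $1$, so its own probe could be masked. The large leading gain prevents this. By (10) and (12),
$$y_1=RS_{d_0}^{-1}\sigma_0+\tilde Gw_1,$$
and both transfer functions are regular. During the first test, $\sqrt\omega=k(n+1)^9$, while
$$|\sigma_0|\le M(n+1)2^{-k(n)^{10}}$$
is negligible. Apply Lemma 5(a) to the first term and Lemma 5(b) to the second. This gives (14) with $i=1$ for this test. As before, $|\hat d_1-d_1|\le h_1$ in all late stages, whatever the candidates are.

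**The trailing loop.** While $F$ is installed, (10) gives
$$\hat\sigma_1-\bar\sigma_1=(E-1)(\sigma_1-F^*y)+EJS_{d_0}^{-1}\sigma_0-\int_0^1\check F(t-\tau)y(\tau)\,d\tau,$$
where $E$ is now formed from $d_1$, $\hat d_1$ and $h_1$. The first term is at most $Ch_1^{1/2}V$ by Lemma 4(a). The third is $O(e^{-\nu t})$. By Lemma 4(b), the second is at most
$$e^{Ck(n+1)^6}\sup_{[t-1,t]}|\sigma_0|+C\int_0^te^{-\nu(t-\tau)}|\sigma_0(\tau)|\,d\tau=O(e^{-\nu t}),$$
because $|\sigma_0|\le M/K$ eventually. Hence (17), and with it (18), also holds for $i=1$ at large times while $F$ is installed.

**Decay estimate for a fixed candidate.** Let $F$ be installed throughout $[t_1-1,t_2)$, where $t_2\le\infty$ and $t_1$ exceeds a threshold depending on $F$. Put
$$\gamma(t)=k(t_1)M(t_1)e^{-\alpha(t-t_1)},\qquad W=1+V+\gamma,\qquad\tilde q_i=q_i-\psi_i .$$
On $[t_1,t_2)$, (16) and (18) give $w_i=-\tilde q_i-e_i+\eta_i$ and
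$$\dot{\tilde q}_i=-k_i\Big(c_i-\frac{\dot k_i}{k_i^2}\Big)\tilde q_i+k_ig_i,$$
$$g_i=c_i(\eta_i-e_i)+f_i+\dot r_i+\frac{\dot k_i}{k_i^2}\psi_i-\frac{\dot\psi_i}{k_i}.$$
For large $t_1$, the damping coefficient is at least $1+c_ik_i/4$. Variation of constants and (18) yield
$$|\tilde q_i(t)|\le C\gamma(t)+C\operatorname*{ess\,sup}_{t_1\le\tau\le t}e^{-(t-\tau)}|g_i(\tau)|. \tag{19}$$

This estimate is used twice. First, (15) and (17) give $|g_i|\le CW$. Hence $|\bar\sigma|\le CW/k$ on $[t_1,t_2)$. The same bound holds on $[0,t_1]$ by (15) and the choice of $\gamma$.

Next, write $f=T(\dot{\bar\sigma}+\bar\sigma)-T(\dot r+r)$. Lemma 4(c) improves the bound on $f$ to
$$|f|\le C(k^{-1/2}W+Y).$$
By (17) and $|\eta_i|\le k^{-3}$, the same bound holds for $g_i$. A second use of (19), together with $v=\sigma+\Gamma w+f$, gives
$$|v|+|w|\le Ck(t_1)^{-1/2}V+C(k^{-1/2}+\gamma+Y).$$
This holds on $[0,t_1]$ as well, since $|v|+|w|\le CM\le C\gamma$ there.

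Apply $\langle\cdot\rangle$ to both sides. For large $t_1$, the term containing $V$ is absorbed on the left. As $z=Zv$, it follows that
$$\max_x|z(x,t)|+|w(t)|\le C\big(k(t)^{-1/2}+\gamma(t)+Y(t)\big),\qquad t_1\le t<t_2, \tag{20}$$
with $C$ independent of $t_1$ and $t_2$.

**Termination of the search.** Suppose that the candidate changes infinitely often. Then $F^*$ is installed at arbitrarily large times $N$. For this candidate $Y=0$. With $t_1=N+1$ and $N$ large, $\gamma(t)\le k(t)^{-1/2}$ for all $t\ge N^3$. By (20), $|y|\le Ck^{-1/2}$ from time $N^3$ on, for as long as $F^*$ remains installed. For large $N$, (7) therefore never occurs, which is a contradiction.

Hence some candidate $F$, not necessarily $F^*$, is kept forever. Since (7) never occurs for it, $y=O(k^{-1/3})$, and so $Y=O(k^{-1/3})$ by (15). Estimate (20) with $t_2=\infty$ proves (i), because $k^{-1/3}=(1+t)^{-p}$.

**Necessity.** Let $\mu\ge0$ and $\varphi\not\equiv0$ violate (D), and put $B\varphi=(B_0\varphi,B_1\varphi)$. The function $e^{\mu t}\varphi$ solves (3) with input $e^{\mu t}B\varphi$ and produces zero output. Scale $\varphi$ so that all data below meet the bound $\epsilon$.

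If $\mu=0$, the data $(z_0,\psi)=(0,0)$ and $(\varphi,B\varphi)$ give the same measurements and controls. The two states differ by $\varphi$, so they cannot both tend to zero.

If $\mu>0$, consider the data
$$\mathcal P_\tau=\big(e^{-\mu\tau}\varphi,\ e^{-\mu|t-\tau|}B\varphi\big).$$
By causality and uniqueness, adding $\mathcal P_\tau$ to any data leaves $y$ and $u$ unchanged on $[0,\tau]$ and adds $e^{\mu(t-\tau)}\varphi$ to the state there. Sums over positive times $\tau_l$ spaced at least $1$ apart are uniformly small, since $\sum_le^{-\mu|t-\tau_l|}\le2/(1-e^{-\mu})$.

Suppose that the controller achieves convergence for all data within the bound $\epsilon$. Choose such times $\tau_1<\tau_2<\dots$ inductively, so that the state for the data $\sum_{l<j}\mathcal P_{\tau_l}$ has norm at most $\frac12\|\varphi\|_{L_2}$ at time $\tau_j$. For the full sum $\sum_l\mathcal P_{\tau_l}$, the state at $\tau_j$ differs from that state by
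$$\sum_{l\ge j}e^{\mu(\tau_j-\tau_l)}\varphi .$$
Its norm is therefore at least $\frac12\|\varphi\|_{L_2}$ for every $j$, which is a contradiction. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, the conclusion of Theorem 1(i) holds in each of the following cases.*

*(a) Two of the sensors are at a distance $l>0$ with $l^2\operatorname{ess\,sup}\lambda<\pi^2\min\theta$.*

*(b) The plant and $\xi_0<\xi_1$ are arbitrary, and a third sensor $\xi_2\in(\xi_0,\xi_1)$ avoids a finite set depending on them.*

*(c) The coefficients $\theta$ and $\lambda$ are arbitrary constants, and $(\xi_2-\xi_0)/(\xi_1-\xi_0)$ is irrational.*

**Proof.** A function violating (D) is a Dirichlet eigenfunction, with eigenvalue $\mu\ge0$, between any two sensors. In case (a), the Poincaré inequality excludes this. In case (b), there are finitely many such eigenfunctions on $(\xi_0,\xi_1)$ up to scaling, and each has finitely many zeros. In case (c), their zeros divide $(\xi_0,\xi_1)$ in rational ratios. $\square$

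**Remark 1.** By case (a), any two interior sensors suffice for every plant admitted in [3]. One sensor never suffices: (D) then fails with $\mu=0$, and the proof of necessity still applies.

## 4 Measurement noise and constant gains

The schedule (5) is chosen to establish solvability and is far too aggressive for direct implementation. Theorem 1 also asserts convergence only, since the probes displace even the zero state. The next result shows that high sensitivity to noise is inherent in interior sensing. It also shows that constant gains suffice for approximate regulation when the sensors are suitably placed and their depths are known accurately.

**Proposition 1.** *Let Assumption 1 hold, and let the controller receive measurable signals $\tilde y$ with $|\tilde y-y|\le\delta$. The constants below depend only on the plant and the sensors.*

*(a) For every admissible controller and all small $\delta>0$, there is a closed-loop trajectory with $\sup|\psi|\le1$, $\operatorname{Lip}\psi\le1$ and*
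$$\limsup_{t\to\infty}\max_x|z(x,t)|\ge c\,(\log(1/\delta))^{-3}.$$

*(b) Let $m=2$, let (D) hold, and let $|d_0-d_1|<\ell$. Take a sufficiently large constant $k$, the sampling period $h=k^{-3}$, and constants $\hat d_i$ with $|\hat d_i-d_i|\le h$. Apply $u_i(t)=-k(\phi_{\hat d_i,h}*\tilde y_i)(t')$ from time $2$ on. Then, for all $z_0$ and all measurable $\psi$ with $|\psi|\le\Phi$,*
$$\limsup_{t\to\infty}\max_x|z(x,t)|\le Ck^{-1/2}\Phi+e^{Ck^6}\delta .$$

**Proof.** (a) Choose $\omega$ by $d_0\sqrt{\omega/2}=\log(1/\delta)$. The function
$$z^\omega=\omega^{-1}\operatorname{Re}\big(G_0(x,\mathrm i\omega)e^{\mathrm i\omega t}\big)$$
solves (3) with input $(\omega^{-1}\cos\omega t,0)$. By Lemma 1, its outputs are at most $\delta$, while its amplitude at $x=0$ is at least $c\,\omega^{-3/2}$.

Add $z^\omega$ to the noise-free closed-loop trajectory with zero data, and let the noise cancel its outputs. The controller receives the same signals in both cases. One of the two trajectories therefore satisfies the bound.

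(b) Reduce to zero initial state as before. For $m=2$, (D) allows $F^*=0$ in Lemma 2. Since $|d_0-d_1|<\ell$, Lemma 3 holds with $J=0$, because both off-diagonal entries of $H$ then decay exponentially in $\sqrt{|s|}$.

Put $q=k\sigma$, $u=-q-e$ and $W=\langle v\rangle+\langle q\rangle$. Lemma 4, with $L=S_{d_i}$ in part (b), gives
$$|e|+|f|\le Ck^{-1/2}W+\delta',\qquad\delta'=e^{Ck^6}\delta .$$
Now use
$$\dot q_i=k\big(-c_iq_i+c_i(\psi_i-e_i)+f_i\big),\qquad v=\sigma+\Gamma w+f .$$
Variation of constants, as in (19), yields
$$W\le C_0e^{-\alpha t}+C(\Phi+\delta')+Ck^{-1/2}W,$$
where only $C_0$ depends on the trajectory and on $k$. For large $k$, the last term is absorbed. Finally, Lemma 4(c) applied to $z=Zv$ gives $\max_x|z|\le Ck^{-1/2}W$. $\square$

For $\Phi=1$, taking $k$ to be a small multiple of $(\log(1/\delta))^{1/6}$ in (b) gives an error $O((\log(1/\delta))^{-1/12})$. For such sensor pairs, the best worst-case accuracy thus lies between two powers of $1/\log(1/\delta)$. On a homogeneous beam such as that of [3], the condition $|d_0-d_1|<\ell$ means that the two sensors lie on opposite sides of the midpoint. The depths are then determined by the sensor positions and the diffusivity alone.

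## 5 Conclusions

Exact rejection of bounded Lipschitz boundary disturbances from finitely many noise-free interior temperatures is possible if and only if Condition (D) holds. When it is possible, no knowledge of the coefficients, the sensor positions or the disturbance bounds is needed. The strength of the reaction imposes no limit once two sensors are close enough or a third is in general position. The control converges to the negative of the disturbance, so its amplitude is asymptotically neither overestimated nor subject to chattering.

The results are theoretical, and no experiments are reported. Moderate gain schedules with transient bounds, and the exact logarithmic exponent under noise, remain open.
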